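# A Short Proof of Time Invariant Error Bounds for Modified-CS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhan and Vaswani showed that modified-CS and modified-CS-add-LS-del recover a slowly changing sparse signal sequence from noisy measurements with errors that do not grow over time. We give a shorter, self-contained proof. The sorted block decomposition behind their error bound is replaced by one variance computation, using Maurey's sampling argument, and their six inductions are replaced by one. In the general result for modified-CS, the condition $\delta_{S+6S_a}\le0.207$ relaxes to $\delta_{S+5S_a}\le0.207$, and the error bound improves from $7.5\epsilon$ to $4.6\epsilon$. The results for their two signal change models follow by counting small entries. We also correct their bound for the final least squares step, which is false as printed.

## I. Introduction

A single sparse vector can be recovered from few noisy measurements by $\ell_1$ minimization when the measurement matrix has the restricted isometry property (RIP) [2], [3]. For a sequence of sparse vectors whose support changes slowly, one can do better by reusing the previous support estimate. Modified-CS [4] does this by leaving that set out of the $\ell_1$ norm.

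This feedback raises the question of stability, since a poor support estimate may cause a poorer one at the next time. Following earlier work [5], [6], Zhan and Vaswani [1] proved that the errors stay bounded even if the support changes at every time. For supports of size $S$ with $S_a$ changes per step, they need RIP of order only $S+O(S_a)$.

The analytic core of their proof is an error bound at a fixed time, adapted from [3]. It sorts the error, cuts it into blocks, compares each block with the preceding one, bounds the cross terms by restricted orthogonality, and combines separate estimates for the head and the tail. We show that all of these steps can be dropped.

### A. Contributions

We write the modified-CS error $h$ as the mean of a random sparse vector $Z$. The error bound at a fixed time is then the single chain
$$(1-\delta)\|h\|^2\le(1-\delta)\,\mathbb E\|Z\|^2\le\mathbb E\|AZ\|^2\le4\epsilon^2+\tfrac{1+\delta}{2}\|h\|^2 .$$
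One induction, valid for both algorithms and independent of any signal model, turns this into stability.

We thus obtain the main results of [1], Theorems 3.2 and 3.3 there and here, under weaker RIP conditions. No result from the literature is used in the proofs. Where a printed statement of [1] needs repair, we say so; see Sec. III-D and Remarks 4.2 and 5.2.

### B. Notation

We write $\|\cdot\|$ for the $\ell_2$ norm and $e_i$ for the $i$th coordinate vector. The vector $v_{\mathcal T}$ and the matrix $A_{\mathcal T}$ are obtained by zeroing the entries, or the columns, outside $\mathcal T$. The transpose of $A$ is $A'$ and its pseudo-inverse is $A^\dagger$. Thus $A_{\mathcal T}^\dagger y$ is the least squares (LS) estimate supported on $\mathcal T$.

### C. Problem Definition

For $t=0,1,\dots$ we observe
$$y_t=A_tx_t+w_t,\qquad\|w_t\|\le\epsilon,$$
where $x_t\in\mathbb R^m$ has support $\mathcal N_t$. The additions and removals are $\mathcal A_t=\mathcal N_t\setminus\mathcal N_{t-1}$ and $\mathcal R_t=\mathcal N_{t-1}\setminus\mathcal N_t$. Throughout, $S$ and $S_a$ are positive integers with
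$$|\mathcal N_t|\le S,\qquad|\mathcal A_t|\le S_a,\qquad|\mathcal R_t|\le S_a .$$
The task is to estimate $x_t$ from $y_t$ and the output at time $t-1$.

### D. Other Related Work

The error bounds for partly known support in [8], [9] also use sorted blocks, and the review [7] quotes the bound of [1]. In [10], the known columns are projected out and the theorem of [3] is applied. Weaker RIP conditions are obtained in [12] by extending [11], which rests on a sparse representation of polytopes. We do not try to optimize the RIP constant.

The sampling idea is Maurey's [13]. Rudelson and Zhou [14] used it to sparsify vectors in an $\ell_1$ cone. The closest arguments to ours are those of Oliveira [15, Lemma 5.1] and of Lecué and Mendelson [16, Lemma 2.7], who use it to extend a lower bound from sparse vectors to all vectors. They sample the whole vector. We sample only outside the true and predicted supports, so the variance depends on the number of missed indices and not on $S$.

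The refined LS estimate in Lemma 2.2 follows an argument of Foucart [17]. The inductive scheme is that of [1], [6], stated once in general form.

### E. Paper Organization

Sec. II describes the algorithms and gives two bounds at a fixed time. Sec. III contains the main results. Secs. IV and V treat the two signal change models, and Sec. VI concludes. The proofs are in the Appendix.

## II. The Two Algorithms and Their Errors at a Fixed Time

### A. Modified-CS

Let $\hat{\mathcal N}_t$ denote the support estimate. Put $\mathcal T_0=\emptyset$, and $\mathcal T_t=\hat{\mathcal N}_{t-1}$ for $t>0$. Both algorithms first compute any solution $\hat x_{t,\mathrm{modcs}}$ of
$$\min_\xi\|\xi_{\mathcal T_t^c}\|_1\quad\text{subject to}\quad\|y_t-A_t\xi\|\le\epsilon. \tag{1}$$

**Algorithm 1.** Output $\hat x_t=\hat x_{t,\mathrm{modcs}}$ and set $\hat{\mathcal N}_t=\{i:|(\hat x_t)_i|>\alpha\}$.

### B. Modified-CS with Add-LS-Del

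**Algorithm 2.**

1. *Add:* $\mathcal T_{\mathrm{add},t}=\mathcal T_t\cup\{i:|(\hat x_{t,\mathrm{modcs}})_i|>\alpha_{\mathrm{add}}\}$.
2. *LS:* let $\hat x_{t,\mathrm{add}}$ be the LS estimate on $\mathcal T_{\mathrm{add},t}$.
3. *Delete:* $\hat{\mathcal N}_t=\{i\in\mathcal T_{\mathrm{add},t}:|(\hat x_{t,\mathrm{add}})_i|>\alpha_{\mathrm{del}}\}$.
4. Output the LS estimate $\hat x_t$ on $\hat{\mathcal N}_t$.

A *false addition* is an index of $\mathcal T_{\mathrm{add},t}$ outside $\mathcal T_t\cup\mathcal N_t$.

### C. Some Definitions

Let $\delta_s$ be the least $\delta\ge0$ such that
$$(1-\delta)\|u\|^2\le\|A_tu\|^2\le(1+\delta)\|u\|^2$$
for all $t>0$ and all $u$ with at most $s$ nonzero entries. Let $\theta_{s,j}$ be the least $\theta\ge0$ such that $|\langle A_tu,A_tv\rangle|\le\theta\|u\|\|v\|$ for all $t>0$ and all $u,v$ with disjoint supports of sizes at most $s$ and $j$. We need $\theta$ only because a threshold in Sec. IV is defined through it.

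The misses and extras of the three support estimates are named as in [1]:

| Estimate | Misses | Extras |
|---|---|---|
| $\mathcal T_t$ | $\Delta_t=\mathcal N_t\setminus\mathcal T_t$ | $\Delta_{e,t}=\mathcal T_t\setminus\mathcal N_t$ |
| $\mathcal T_{\mathrm{add},t}$ | $\Delta_{\mathrm{add},t}=\mathcal N_t\setminus\mathcal T_{\mathrm{add},t}$ | $\Delta_{e,\mathrm{add},t}=\mathcal T_{\mathrm{add},t}\setminus\mathcal N_t$ |
| $\hat{\mathcal N}_t$ | $\tilde\Delta_t=\mathcal N_t\setminus\hat{\mathcal N}_t$ | $\tilde\Delta_{e,t}=\hat{\mathcal N}_t\setminus\mathcal N_t$ |

### D. Modified-CS Error at Time $t$

**Lemma 2.1.** Let $t>0$ and let $k\ge1$ be an integer. If $|\Delta_t|\le k$ and $\delta_{|\mathcal T_t\cup\mathcal N_t|+2k}\le0.207$, then
$$\|x_t-\hat x_{t,\mathrm{modcs}}\|\le4.6\epsilon.$$

*Proof:* See Appendix A.

### E. LS Error at Time $t$

**Lemma 2.2.** Let $t>0$ and let $z$ be the LS estimate on a set $\mathcal T$. Suppose that $|\mathcal T\cup\mathcal N_t|\le s$, $|\mathcal N_t\setminus\mathcal T|\le j$ and $\delta_s<1$. With $v=(x_t)_{\mathcal T^c}$,
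$$\|(x_t-z)_{\mathcal T}\|\le\frac{\epsilon}{\sqrt{1-\delta_s}}+\rho_{s,j}\|v\|,\qquad\|x_t-z\|\le\frac{\epsilon}{\sqrt{1-\delta_s}}+\frac{\|v\|}{\sqrt{1-\delta_s^2}},$$
where
$$\rho_{s,j}=\min\Big\{\frac{\delta_s}{\sqrt{1-\delta_s^2}},\ \frac{\theta_{s,j}}{1-\delta_s}\Big\}.$$
If $\delta_s\le0.207$, the two bounds are at most $1.123\epsilon+0.212\|v\|$ and $1.123\epsilon+1.023\|v\|$.

*Proof:* See Appendix B.

## III. Stability over Time without a Signal Change Model

### A. One Induction for Both Algorithms

Let $\mu,\lambda\in(0,1]$ be such that, for all $t>0$,
$$\|x_t-\hat x_{t,\mathrm{modcs}}\|_\infty\le\mu\|x_t-\hat x_{t,\mathrm{modcs}}\|$$
and, for Algorithm 2,
$$\|(x_t-\hat x_{t,\mathrm{add}})_{\mathcal T_{\mathrm{add},t}}\|_\infty\le\lambda\|(x_t-\hat x_{t,\mathrm{add}})_{\mathcal T_{\mathrm{add},t}}\|.$$
The choice $\mu=\lambda=1$ is always valid, and the two main theorems use it. The error spread assumptions of [1, Secs. IV and V] correspond to $\mu=\zeta_M/\sqrt{S_a}$ and $\lambda=\zeta_L/\sqrt{S_a}$. Put $\eta=4.6\mu\epsilon$.

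Given a level $\beta$, let $\mathcal B_0=\tilde\Delta_0$ and, for $t>0$,
$$\mathcal B_t=\{i\in\mathcal N_t:|(x_t)_i|\le\beta\},\qquad\mathcal U_t=\mathcal A_t\cup(\mathcal B_{t-1}\cap\mathcal N_t).$$
So $\mathcal B_t$ holds the small entries, and $\mathcal U_t$ holds the entries that are new or may have been missed one step earlier.

**Proposition 3.1.** Suppose that $\tilde\Delta_{e,0}=\emptyset$ and that, for an integer $k\ge1$, we have $\delta_{S+S_a+2k}\le0.207$ and $|\mathcal U_t|\le k$ for all $t>0$. Suppose also that (a) or (b) holds.

(a) Algorithm 1 is used, and $\eta\le\alpha\le\beta-\eta$.

(b) Algorithm 2 is used, with at most $f$ false additions at each time, and
$$\alpha_{\mathrm{add}}\le\beta-\eta,\qquad\eta_L\le\alpha_{\mathrm{del}}\le\beta-\eta_L.$$
Here $s=S+S_a+f$ satisfies $\delta_s<1$, and $j,\eta_L$ are such that the sets $\mathcal M_t=\{i\in\mathcal U_t:|(x_t)_i|\le\alpha_{\mathrm{add}}+\eta\}$ satisfy, for all $t>0$,
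$$|\mathcal M_t|\le j,\qquad\lambda\Big(\frac{\epsilon}{\sqrt{1-\delta_s}}+\rho_{s,j}\|(x_t)_{\mathcal M_t}\|\Big)\le\eta_L. \tag{2}$$

Then:

1. for $t\ge0$, $\ \tilde\Delta_t\subseteq\mathcal B_t$, $\ \tilde\Delta_{e,t}=\emptyset$ and $|\hat{\mathcal N}_t|\le S$;
2. for $t>0$, $\ |\Delta_t|\le k$, $\ |\Delta_{e,t}|\le S_a$, $\ |\mathcal T_t|\le S$ and $\|x_t-\hat x_{t,\mathrm{modcs}}\|\le4.6\epsilon$;
3. in case (b), for $t>0$, $\ |\Delta_{\mathrm{add},t}|\le j$, $\ |\Delta_{e,\mathrm{add},t}|\le S_a+f$, $\ |\mathcal T_{\mathrm{add},t}|\le S+S_a+f$ and
$$\|x_t-\hat x_t\|\le1.123\epsilon+1.023\|(x_t)_{\mathcal B_t}\|.$$

*Proof:* See Appendix C.

### B. Stability Result for Modified-CS

**Theorem 3.2.** Run Algorithm 1, and suppose that

1. *(threshold)* $\alpha=7.5\epsilon$;
2. *(measurements)* $\delta_{S+5S_a}\le0.207$;
3. *(small entries)* each $x_t$ has at most $S_a$ nonzero entries of magnitude at most $\beta:=\alpha+7.5\epsilon$;
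4. *(initial time)* $\hat{\mathcal N}_0=\mathcal N_0$.

Then:

1. for $t\ge0$, $\ |\tilde\Delta_t|\le S_a$, $\ \tilde\Delta_{e,t}=\emptyset$ and $|\hat{\mathcal N}_t|\le S$;
2. for $t>0$, $\ |\Delta_t|\le2S_a$, $\ |\Delta_{e,t}|\le S_a$ and $|\mathcal T_t|\le S$;
3. for $t>0$, $\ \|x_t-\hat x_{t,\mathrm{modcs}}\|\le4.6\epsilon$.

*Proof:* We have $|\mathcal B_t|\le S_a$, and hence $|\mathcal U_t|\le2S_a$. Apply Proposition 3.1(a) with $\mu=1$ and $k=2S_a$. ∎

### C. Stability Result for Modified-CS-Add-LS-Del

**Theorem 3.3.** Run Algorithm 2, and suppose that

1. *(thresholds)* there are at most $f$ false additions at each time, and $\alpha_{\mathrm{del}}=1.12\epsilon+0.261\sqrt{S_a}\,(\alpha_{\mathrm{add}}+7.5\epsilon)$;
2. *(measurements)* $\delta_{S+5S_a}\le0.207$ and $\delta_{S+S_a+f}\le0.207$;
3. *(small entries)* each $x_t$ has at most $S_a$ nonzero entries of magnitude at most $\beta:=\max\{\alpha_{\mathrm{add}}+7.5\epsilon,\,2\alpha_{\mathrm{del}}\}$;
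4. *(initial time)* $\hat{\mathcal N}_0=\mathcal N_0$.

Then the three conclusions of Theorem 3.2 hold. Moreover, for $t>0$,
$$|\Delta_{\mathrm{add},t}|\le S_a,\qquad|\Delta_{e,\mathrm{add},t}|\le S_a+f,\qquad|\mathcal T_{\mathrm{add},t}|\le S+S_a+f,$$
$$\|x_t-\hat x_t\|\le1.123\epsilon+1.023\sqrt{S_a}\,\beta. \tag{3}$$

*Proof:* Apply Proposition 3.1(b) with $\mu=\lambda=1$, $k=2S_a$, $j=S_a$ and $\eta_L=\alpha_{\mathrm{del}}$. Only (2) needs checking. Since $\mathcal M_t\subseteq\mathcal B_t$, we have $|\mathcal M_t|\le S_a$. The second quantity in (2) is therefore at most
$$1.123\epsilon+0.212\sqrt{S_a}\,(\alpha_{\mathrm{add}}+4.6\epsilon).$$
This is at most $\alpha_{\mathrm{del}}$, because $S_a\ge1$ and $0.261\cdot7.5-0.212\cdot4.6>0.98$. ∎

### D. Discussion

The thresholds and signal assumptions above are those of [1]. The RIP orders there are $S+6S_a$ and $S+2S_a+f$, so their hypotheses imply ours. The claims about $\Delta_t$, the add step and the reconstruction error are understood for $t>0$, since $\mathcal T_0=\emptyset$ and no RIP is assumed for $A_0$.

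**Remark 3.4 (the final LS bound).** In place of (3), [1] prints $1.12\epsilon+1.261\sqrt{2\alpha_{\mathrm{del}}S_a}$. This has a magnitude under the square root, and it is false.

For a counterexample, take $\epsilon=0$, $S=S_a=1$, $f=0$ and $\alpha_{\mathrm{add}}=1$. Let $A_t$ be a $33\times34$ matrix with $A_t'A_t=I-\frac1{34}\mathbf 1\mathbf 1'$, so that $\delta_7=7/34<0.207$. Let $x_0=0$, and $x_t=e_1$ for $t>0$. By Lemma 2.1, program (1) returns $e_1$, which does not pass the addition threshold. So $\hat x_t=0$, and all hypotheses of [1, Theorem 3.3] hold. The error is $1$, while the printed bound is $1.261\sqrt{0.522}<0.92$.

The argument of [1] actually gives $1.12\epsilon+1.261\sqrt{S_a}\,\beta$. Our bound (3) implies this one, since $\beta\ge7.5\epsilon$.

## IV. Stability Results: The Simple Signal Change Model

In the first model of [1], all magnitudes lie in $\{0,r,\dots,dr\}$, where $r>0$. Call magnitude $lr$ *level* $l$. Initially there are $S$ nonzero entries, with $2S_a$ at each of the levels $1,\dots,d-1$. At each step, for each $0\le l<d$, exactly $S_a$ entries rise from level $l$ to $l+1$ and exactly $S_a$ fall from $l+1$ to $l$. The other entries keep their levels.

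Fix $1\le d_0\le d$ and let $\mathcal S_t=\{i:0<|(x_t)_i|<d_0r\}$. This set has $(2d_0-2)S_a$ elements. Put
$$k_1=\max(1,2d_0-2),\qquad k_2=\max(0,2d_0-3),\qquad k_3^2=\sum_{l=1}^{d_0-1}l^2+\sum_{l=1}^{d_0-2}l^2.$$

**Theorem 4.1.** In this model, suppose that $\delta_{S+(2k_1+1)S_a}\le0.207$, $\tilde\Delta_0\subseteq\mathcal S_0$ and $\tilde\Delta_{e,0}=\emptyset$. Suppose also that (a) or (b) holds, with the inequality for $d_0r$ strict if $\epsilon=0$.

(a) Algorithm 1 is used, $\alpha=7.5\mu\epsilon$, and $d_0r\ge\alpha+7.5\mu\epsilon$.

(b) Algorithm 2 is used, with at most $f$ false additions at each time, $\delta_{S+S_a+f}<1/2$, and
$$\alpha_{\mathrm{del}}=\lambda\big(\sqrt2\,\epsilon+2\theta_{S+S_a+f,\,k_2S_a}\,k_3\sqrt{S_a}\,r\big),\qquad d_0r\ge\max\{\alpha_{\mathrm{add}}+7.5\mu\epsilon,\,2\alpha_{\mathrm{del}}\}.$$

Then the conclusions of Proposition 3.1 hold with $k=k_1S_a$, $j=k_2S_a$ and $\mathcal S_t$ in place of $\mathcal B_t$.

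*Proof:* See Appendix D.

**Remark 4.2.** This corresponds to [1, Theorems 4.3 and 4.8]. The condition on $\theta$ there, together with $r\ge G_2$, gives $d_0r\ge2\alpha_{\mathrm{del}}$ on rearranging. Apart from the strictness at $\epsilon=0$, we have made two repairs.

- We omit a stray factor $\epsilon$ from the constant $G$ of [1].
- The final LS bound of [1] uses $k_3\sqrt{S_a}\,r$ for the norm of the missed entries. This leaves out the $S_a$ falling entries at level $d_0-1$, whose deletion that proof does not exclude. We use $\|(x_t)_{\mathcal S_t}\|=r\big(2S_a\sum_{l=1}^{d_0-1}l^2\big)^{1/2}$ and do not claim the printed form.

## V. Stability Results: The Realistic Signal Change Model

In the second model of [1], each nonzero entry is of one of three kinds:

- *large:* its magnitude is at least $\ell$;
- *recent:* it was added within the last $d_{\min}$ times, and its magnitude does not decrease during the $d_{\min}$ steps after its addition;
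- *decaying:* it has left the large entries and vanishes within $b$ steps of doing so.

At most $S_a$ entries start to decay at each time. Hence at most $\bar bS_a$ are decaying, with $\bar b=b$. A variant also assumes that at least a fraction $\tau/b$ of each such group vanishes within $\tau$ steps. In that case we may take $\bar b=\sum_{\tau=0}^{b-1}(1-\tau/b)=(b+1)/2$.

Fix $0\le d_0\le d_{\min}$ and put $K=(\bar b+d_0)S_a$.

**Theorem 5.1.** In this model, suppose that $\delta_{S+2K+3S_a}\le0.207$, $|\tilde\Delta_0|\le K$ and $\tilde\Delta_{e,0}=\emptyset$. Suppose that $\ell>\beta$ and that every added entry has magnitude above $\beta$ after $d_0$ steps, where one of the following holds.

(a) Algorithm 1 is used, $\alpha=7.5\mu\epsilon$, and $\beta=\alpha+7.5\mu\epsilon$.

(b) Algorithm 2 is used, with at most $f$ false additions at each time, $\delta_{S+S_a+f}\le0.207$, and
$$\alpha_{\mathrm{del}}=\lambda\big(1.123\epsilon+0.261\sqrt K(\alpha_{\mathrm{add}}+7.5\mu\epsilon)\big),\qquad\beta=\max\{\alpha_{\mathrm{add}}+7.5\mu\epsilon,\,2\alpha_{\mathrm{del}}\}.$$

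Then the conclusions of Proposition 3.1 hold with $k=\lfloor K\rfloor+S_a$ and $j=\lfloor K\rfloor$, and $|\tilde\Delta_t|\le K$. For $t>0$, every missed entry is decaying or was added within the last $d_0$ times, and in case (b)
$$\|x_t-\hat x_t\|\le1.123\epsilon+1.023\sqrt K\,\beta.$$

*Proof:* See Appendix E.

**Remark 5.2.** This corresponds to [1, Theorems 5.5 and 5.9 and Corollary 5.6]. Those results need the larger RIP order $S+3K+3S_a$ and, in case (b), a condition on $\theta$. The final LS bound printed there again has a magnitude under the square root, and ours replaces it. Also, [1] rounds $(1-0.207)^{-1/2}=1.1229\ldots$ down to $1.12$ in $\alpha_{\mathrm{del}}$. Our proof covers that value too, provided $\zeta_M\ge0.004$.

## VI. Conclusions

Stability of modified-CS follows from a variance computation and one invariant: the support estimate has no extras and misses only small entries. A signal model is needed only to count those entries and bound their norm. The proof for Algorithm 1 uses just the lower RIP inequality and a bound on the column norms.

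## Appendix

### A. Proof of Lemma 2.1

Drop the index $t$ and put $\delta=0.207$. Let $h=\hat x_{\mathrm{modcs}}-x$ and $v=h_{(\mathcal T\cup\mathcal N)^c}$. Both $x$ and $x+h$ are feasible for (1), so $\|Ah\|\le2\epsilon$. Minimality gives
$$\|x_\Delta\|_1=\|x_{\mathcal T^c}\|_1\ge\|(x+h)_{\mathcal T^c}\|_1=\|x_\Delta+h_\Delta\|_1+\|v\|_1.$$
By the triangle and Cauchy–Schwarz inequalities,
$$\|v\|_1\le\|h_\Delta\|_1\le\sqrt k\,\|h\|.$$

Let $Y$ equal $\|v\|_1\operatorname{sgn}(v_i)\,e_i$ with probability $|v_i|/\|v\|_1$, and let $Y=0$ if $v=0$. Then $\mathbb EY=v$. Since $Y$ has at most one nonzero entry, $\|AY\|^2\le(1+\delta)k\|h\|^2$. Take independent copies $Y_1,\dots,Y_{2k}$ and set
$$Z=h_{\mathcal T\cup\mathcal N}+\frac1{2k}\sum_{l=1}^{2k}Y_l.$$
Then $\mathbb EZ=h$, and $Z$ has at most $|\mathcal T\cup\mathcal N|+2k$ nonzero entries. Jensen's inequality, the lower RIP inequality and independence give
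$$
\begin{aligned}
(1-\delta)\|h\|^2\le(1-\delta)\,\mathbb E\|Z\|^2\le\mathbb E\|AZ\|^2
&=\|Ah\|^2+\frac{\mathbb E\|AY\|^2-\|Av\|^2}{2k}\\
&\le4\epsilon^2+\frac{1+\delta}2\|h\|^2.
\end{aligned}
$$
Hence $\|h\|^2\le8\epsilon^2/(1-3\delta)\le(4.6\epsilon)^2$. ∎

### B. Proof of Lemma 2.2

Drop the index $t$ and write $\delta=\delta_s$. Put $u=-A_{\mathcal T}^\dagger Av$, which is supported on $\mathcal T$. The columns indexed by $\mathcal T$ have least singular value at least $\sqrt{1-\delta}$, so
$$x-z=u+v-A_{\mathcal T}^\dagger w,\qquad\|A_{\mathcal T}^\dagger w\|\le\epsilon/\sqrt{1-\delta}.$$
It remains to bound $\|u\|$ and $\|u+v\|$.

The normal equations give $\langle Au,A(u+v)\rangle=0$. Also $u\perp v$, and the principal submatrix of $I-A'A$ on $\mathcal T\cup\mathcal N$ has norm at most $\delta$. Therefore
$$\|u\|^2=\langle u,(I-A'A)(u+v)\rangle\le\delta\|u\|\,\|u+v\|.$$
Since $\|u+v\|^2=\|u\|^2+\|v\|^2$, it follows that
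$$\|u+v\|\le\frac{\|v\|}{\sqrt{1-\delta^2}},\qquad\|u\|\le\frac{\delta\|v\|}{\sqrt{1-\delta^2}}.$$
The other term in $\rho_{s,j}$ comes from $(1-\delta)\|u\|^2\le\|Au\|^2=-\langle Au,Av\rangle\le\theta_{s,j}\|u\|\|v\|$. ∎

### C. Proof of Proposition 3.1

Conclusion 1 holds at $t=0$ by hypothesis. We assume it at $t-1$ and derive all the conclusions at $t$.

An index of $\Delta_t$ is new or was missed at $t-1$, so $\Delta_t\subseteq\mathcal U_t$. Since $\mathcal T_t\subseteq\mathcal N_{t-1}$, we have $|\mathcal T_t|\le S$, $\Delta_{e,t}\subseteq\mathcal R_t$ and $|\mathcal T_t\cup\mathcal N_t|\le S+S_a$. Lemma 2.1 now gives conclusion 2. In particular, each entry of $\hat x_{t,\mathrm{modcs}}$ is within $\eta$ of its true value.

*Case (a).* A zero entry has an estimate of magnitude at most $\eta\le\alpha$, so it is not selected. An entry that is not selected has true magnitude at most $\alpha+\eta\le\beta$. This is conclusion 1.

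*Case (b).* An index of $\Delta_{\mathrm{add},t}$ lies in $\Delta_t$ and failed the addition test. Hence
$$\Delta_{\mathrm{add},t}\subseteq\mathcal M_t\subseteq\mathcal B_t.$$
An extra of $\mathcal T_{\mathrm{add},t}$ lies in $\mathcal R_t$ or is a false addition. Hence $|\Delta_{e,\mathrm{add},t}|\le S_a+f$ and $|\mathcal T_{\mathrm{add},t}\cup\mathcal N_t|\le s$.

By Lemma 2.2 and (2), each entry of $\hat x_{t,\mathrm{add}}$ on $\mathcal T_{\mathrm{add},t}$ is within $\eta_L$ of its true value. All extras are deleted, because $\eta_L\le\alpha_{\mathrm{del}}$. Any deleted entry has true magnitude at most $\alpha_{\mathrm{del}}+\eta_L\le\beta$. This proves conclusion 1.

Finally, $\hat{\mathcal N}_t\subseteq\mathcal N_t$ and $\tilde\Delta_t\subseteq\mathcal B_t$. Lemma 2.2 with $\mathcal T=\hat{\mathcal N}_t$ and RIP order $S$ gives the last bound. ∎

### D. Proof of Theorem 4.1

In case (a), take $\beta=\alpha+\eta$. In case (b), let $s=S+S_a+f$ and take
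$$\eta_L=\lambda\Big(\frac{\epsilon}{\sqrt{1-\delta_s}}+2\theta_{s,k_2S_a}\,k_3\sqrt{S_a}\,r\Big),\qquad\beta=\max\{\alpha_{\mathrm{add}}+\eta,\ \alpha_{\mathrm{del}}+\eta_L\}.$$
We have $\eta\le7.5\mu\epsilon$ and $\eta_L\le\alpha_{\mathrm{del}}$, both strictly if $\epsilon>0$. So in either case $\beta<d_0r$, and $\mathcal B_t\subseteq\mathcal S_t$ for all $t\ge0$.

Thus $\mathcal U_t\subseteq\mathcal A_t\cup(\mathcal S_{t-1}\cap\mathcal N_t)$. At time $t$, the latter set consists of $S_a$ rising entries at each level $1,\dots,d_0$ and $S_a$ falling entries at each level $1,\dots,d_0-2$. Hence $|\mathcal U_t|\le k_1S_a$.

In case (b), $\mathcal M_t$ contains no entry of level $d_0$. So $|\mathcal M_t|\le k_2S_a$ and $\|(x_t)_{\mathcal M_t}\|\le k_3\sqrt{S_a}\,r$. Since $\delta_s<1/2$, we have $\rho_{s,j}\le2\theta_{s,j}$, and (2) holds. Proposition 3.1 now applies in both cases. ∎

### E. Proof of Theorem 5.1

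Let $t>0$. Large entries have magnitude above $\beta$, and so do recent entries added at least $d_0$ steps ago. So each index of $\mathcal B_t$ is decaying or was added within the last $d_0$ times. Hence $|\mathcal B_t|\le K$, which also holds at $t=0$, and $|\mathcal U_t|\le\lfloor K\rfloor+S_a$. This verifies the hypotheses of Proposition 3.1 in case (a).

In case (b), take $\eta_L=\alpha_{\mathrm{del}}$. Since $\mathcal M_t\subseteq\mathcal B_t$, we have $|\mathcal M_t|\le\lfloor K\rfloor$, and the second quantity in (2) is at most
$$\lambda\big(1.123\epsilon+0.212\sqrt K(\alpha_{\mathrm{add}}+4.6\mu\epsilon)\big)\le\alpha_{\mathrm{del}}-0.98\lambda\sqrt K\mu\epsilon.$$
So (2) holds. As $\sqrt K\mu\ge\zeta_M$, the slack allows $1.12$ in place of $1.123$ in $\alpha_{\mathrm{del}}$ when $\zeta_M\ge0.004$. Apply Proposition 3.1(b) and use $\|(x_t)_{\mathcal B_t}\|\le\sqrt K\beta$. ∎
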